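# A Short Convergence Proof for the Nonlinear Rescaling Method in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of R. Polyak's convergence theorem for the Nonlinear Rescaling (NR) method with dynamic scaling parameters. The setting is a smooth convex program with a nonempty bounded solution set and a Slater point, exact primal minimization, and Polyak's class of constraint transformations. The proof bounds the constraint violation and the duality gap by the length of the dual step. It uses no conjugate kernel, no equivalence with a prox method and no Karush–Kuhn–Tucker theorem.

In the same setting, for a fixed penalty parameter, we show that the dual error after $s$ steps is $o(s^{-1})$, and that so are the smallest constraint violation and duality gap among the first $s$ steps. For linear programs that satisfy the same assumptions, the dual values converge quadratically, whether or not the dual solution is unique.

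## 1 Introduction

Since the work of Rockafellar [10], multiplier methods have usually been analyzed as prox methods for the dual problem. In this paper we show that the NR method with dynamic scaling parameters is easier to analyze directly from its multiplier update.

The method transforms each constraint by a concave function $\psi$ and scales it in inverse proportion to its current multiplier. Tseng and Bertsekas [13] proposed this scaling for the exponential multiplier method. Ben-Tal and Zibulevsky [2] proved, for a class of transformations, that the iterates are bounded and that their limit points are optimal. Auslender, Teboulle and Ben-Tiba [1] allowed inexact steps. For a regularized logarithmic kernel they also obtained the dual rate $O((ks)^{-1})$, where $k$ is the penalty parameter and $s$ counts the steps. Silva, Eckstein and Humes [11] proved subsequential convergence for a broad family of coordinatewise rescaled methods.

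The theorem we reprove is Theorem 4.1 of Polyak [8], which extends his work in [7]. Besides convergence, it gives two lower bounds for the dual ascent, and $O((ks)^{-1/2})$ bounds for the constraint violation and the duality gap. Its proof identifies the method with an interior prox method and develops the properties of the kernel $-\psi^*$. It then adds a constraint to make the feasible set bounded, and treats the zero and nonzero limit multipliers separately. For the duality gap bound it refers to an argument in [7]. The survey [9] describes this approach through dual equivalence for several related methods.

Our first contribution is a short and complete proof of that theorem. As in [7, 8], we deduce convergence from the growth of the dual function, and the two ascent bounds are obtained essentially as in [8]. The simplification comes from one scalar inequality, Lemma 3.2 c), which bounds each complementarity product by the change in the corresponding multiplier. The duality gap bound then follows at once, and no separate analysis of complementarity at limit points is needed.

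Our second contribution is that the same inequality gives two further results of [8] with fewer hypotheses. We assume throughout a nonempty bounded solution set and a Slater point. The $o((ks)^{-1})$ dual rate for fixed $k$ [8, Theorem 5.1] then holds without strict complementarity. The quadratic rate for Linear Programming (LP) [8, Theorem 6.1] holds without dual uniqueness and without finiteness of the kernel at zero.

Section 2 states the problem. Section 3 describes the method and proves the scalar inequality, and Section 4 proves the main theorem. Sections 5 and 6 contain the further rates, which the main proof does not use.

## 2 The Problem and Basic Assumptions

Let $f$ and $-c_1,\dots,-c_q$ be convex differentiable functions on $\mathbb R^n$, and put $c=(c_1,\dots,c_q)$. Norms are Euclidean, and $\rho(y,Y)$ is the distance from a point $y$ to a set $Y$. The primal problem is

$$f^*=\min\{f(x): c_i(x)\ge 0,\ i=1,\dots,q\},\tag{P}$$

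where any sign constraints on $x$ are counted among the $c_i$. The assumptions are those of [8].

**A.** The solution set $X^*$ of (P) is nonempty and bounded.

**B.** There is a point $\hat x$ with $\sigma:=\min_i c_i(\hat x)>0$.

Let $L(x,\lambda)=f(x)-(\lambda,c(x))$ and $d(\lambda)=\inf_x L(x,\lambda)$, and let $L^*$ be the set of maximizers of $d$ on $\mathbb R^q_+$. Evaluating $L(\cdot,\lambda)$ at a point $x^*\in X^*$ and at $\hat x$ gives

$$d(\lambda)\le f^*,\qquad \sigma\sum_i\lambda_i\le f(\hat x)-d(\lambda)\qquad(\lambda\in\mathbb R^q_+).\tag{2.1}$$

We measure infeasibility and nonoptimality by

$$v(x)=\max\{0,-c_1(x),\dots,-c_q(x)\},\qquad F(x)=\max\{f(x)-f^*,\,v(x)\}.$$

The function $F$ is convex and nonnegative, and it vanishes exactly on $X^*$. It therefore has a positive minimum on a large sphere centered at $x^*$. By convexity along rays from $x^*$, there is $\varepsilon>0$ such that

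$$F(x)\ge\varepsilon\|x\|\quad\text{whenever }\|x\|\text{ is large enough}.\tag{2.2}$$

## 3 The Nonlinear Rescaling Method and Its Dual Step

Let $\Psi$ be the class of functions $\psi\in C^2(\mathbb R)$ that satisfy, for some $a>0$ and $0<m<M<\infty$:

- **1°** $\psi(0)=0$;
- **2°** $\psi'>0$, $\ \psi'(0)=1$, and $\psi'(t)\le a/t$ for $t>0$;
- **3°** $-m^{-1}\le\psi''(t)<0$ for all $t$;
- **4°** $\psi''(t)\le-M^{-1}$ for $t\le0$.

The class in [8] has a fifth property, which we do not need. Examples are $1-e^{-t}$ and $\ln(1+t)$, each replaced to the left of a point $\tau\in(-1,0)$ by its second order Taylor polynomial at $\tau$.

Fix $\psi\in\Psi$, $k>0$ and $\lambda^0\in\mathbb R^q_{++}$. With the scaling parameters $k_i^s=k/\lambda_i^s$, the NR method is

$$x^{s+1}\in\operatorname*{Argmin}_{x\in\mathbb R^n}\ \mathcal L_s(x),\qquad \mathcal L_s(x)=f(x)-\sum_i\frac{\lambda_i^s}{k_i^s}\,\psi\big(k_i^sc_i(x)\big),\tag{3.1}$$

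$$\lambda_i^{s+1}=\lambda_i^s\,\psi'\big(k_i^sc_i(x^{s+1})\big),\qquad i=1,\dots,q.\tag{3.2}$$

The multipliers stay positive by 2°. If the initial scaling parameters are arbitrary positive numbers, we take $\lambda^1$ as the starting point. The estimates in [8] also use the relation $k_i^s\lambda_i^s=k$.

We first record the standard facts about one step.

**Proposition 3.1.** *Under assumption A, the minimum in (3.1) is attained, and*

$$d(\lambda^{s+1})=L(x^{s+1},\lambda^{s+1}),\tag{3.3}$$

$$d(u)-d(\lambda^{s+1})\le\big(c(x^{s+1}),\,\lambda^{s+1}-u\big)\qquad(u\in\mathbb R^q_+).\tag{3.4}$$

**Proof.** By 1°, 2° and 4°, $\psi(t)\le\psi(1)+a\ln t$ for $t\ge1$, and $\psi(t)\le-t^2/(2M)$ for $t\le0$. Also, $\psi$ is increasing and each $c_i$ lies below an affine function. Hence, for some $\gamma>0$ and any positive scaling parameters,

$$\mathcal L_s(x)\ge f(x)+\gamma\, v(x)^2-O(\ln\|x\|)\qquad(\|x\|\to\infty).$$

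For large $\|x\|$, (2.2) gives $f(x)\ge f^*+\varepsilon\|x\|$ or $v(x)\ge\varepsilon\|x\|$. Since $f$ lies above an affine function, the right side tends to $+\infty$ in both cases. So a minimizer exists.

By (3.2), $\nabla_xL(x^{s+1},\lambda^{s+1})=\nabla\mathcal L_s(x^{s+1})=0$. As $L(\cdot,\lambda^{s+1})$ is convex, (3.3) follows. Subtracting (3.3) from $d(u)\le L(x^{s+1},u)$ gives (3.4). ∎

When we discuss a single step, we abbreviate

$$\lambda=\lambda^s,\qquad\lambda^+=\lambda^{s+1},\qquad\Delta=\lambda-\lambda^+,\qquad c_i=c_i(x^{s+1}).$$

The constant

$$K=\max\Big\{M,\ 2a,\ \max_{0\le t\le2a}|\psi''(t)|^{-1}\Big\}$$

is finite by 3° and depends only on $\psi$.

**Lemma 3.2.** *For each $i$, the numbers $\Delta_i$ and $c_i$ have the same sign, and*

- *a)* $\ m|\Delta_i|\le k|c_i|$;
- *b)* $\ k|c_i|\le M|\Delta_i|$ *if* $c_i<0$;
- *c)* $\ k\lambda_i^+|c_i|\le K\max\{\lambda_i,\lambda_i^+\}\,|\Delta_i|$.

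**Proof.** Put $t=kc_i/\lambda_i$. By the mean value theorem, for some $\xi_i$ between $0$ and $t$,

$$\Delta_i=\lambda_i\big(\psi'(0)-\psi'(t)\big)=k\,c_i\,|\psi''(\xi_i)|.\tag{3.5}$$

This gives the sign. It gives a) by 3° and b) by 4°.

If $t\le2a$, then $|\psi''(\xi_i)|\ge K^{-1}$. So $k|c_i|\le K|\Delta_i|$, which implies c). If $t>2a$, then $\psi'(t)\le1/2$ by 2°, so $\Delta_i\ge\lambda_i/2$ and

$$k\lambda_i^+c_i=\lambda_i^2\,t\psi'(t)\le a\lambda_i^2\le2a\,\lambda_i\Delta_i.\qquad∎$$

## 4 Convergence of the NR Method

For $s\ge1$, define the constraint violation and the upper bound for the duality gap by

$$v_s=v(x^s),\qquad d_s=\sum_i\lambda_i^s|c_i(x^s)|.$$

Let $\bar v_s=\min_{1\le l\le s}v_l$, $\ \bar d_s=\min_{1\le l\le s}d_l$ and $I_s^-=\{i:c_i(x^s)<0\}$.

**Theorem 4.1** (Polyak [8]). *Let A and B hold, and let $\psi\in\Psi$, $k>0$ and $\lambda^0\in\mathbb R^q_{++}$. Then:*

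*1) The sequence $\{\lambda^s\}$ is bounded and increases monotonically in value, with*

$$d(\lambda^{s+1})-d(\lambda^s)\ge mk^{-1}\|\lambda^{s+1}-\lambda^s\|^2.$$

*2) The sequence $\{x^s\}$ is bounded, $v_s\to0$, and*

$$d(\lambda^{s+1})-d(\lambda^s)\ge kmM^{-2}\sum_{i\in I_{s+1}^-}c_i^2(x^{s+1}).$$

*3) Both $\bar v_s$ and $\bar d_s$ are $O((ks)^{-1/2})$. The constants are independent of $k$ when $d(\lambda^0)>-\infty$.*

*4) The set $L^*$ is nonempty, and*

$$\lim_{s\to\infty}f(x^s)=\lim_{s\to\infty}d(\lambda^s)=f^*=\max_{\mathbb R^q_+}d,\qquad\rho(x^s,X^*)\to0,\qquad\rho(\lambda^s,L^*)\to0.$$

**Proof.** We may assume $d(\lambda^0)>-\infty$. Otherwise the two ascent bounds are trivial for $s=0$, and we restart from $\lambda^1$, where $d$ is finite by (3.3).

*Dual ascent.* Take $u=\lambda^s$ in (3.4). By the sign statement and part a) of Lemma 3.2,

$$d(\lambda^{s+1})-d(\lambda^s)\ge\sum_i|c_i|\,|\Delta_i|\ge mk^{-1}\|\Delta\|^2.\tag{4.1}$$

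This is the bound in 1), and Lemma 3.2 b) turns it into the bound in 2). Since $d(\lambda^s)\ge d(\lambda^0)$, (2.1) gives

$$\sum_i\lambda_i^s\le R:=\sigma^{-1}\big(f(\hat x)-d(\lambda^0)\big).$$

This proves 1).

*Residuals.* Put $r_s=\max\{v_s,d_s\}$ and $C=\max\{M,2KR\}$. Lemma 3.2 b) gives $kv_{s+1}\le M\|\Delta\|$. Lemma 3.2 c), summed over $i$, gives $kd_{s+1}\le2KR\|\Delta\|$. Thus

$$r_{s+1}\le Ck^{-1}\|\Delta\|.\tag{4.2}$$

Square (4.2), apply (4.1), and sum over $s\ge j$. The dual values telescope and do not exceed $f^*$, so

$$\sum_{l>j}r_l^2\le\frac{C^2}{mk}\big(f^*-d(\lambda^j)\big)\qquad(j\ge0).\tag{4.3}$$

Taking $j=0$ shows that $r_s\to0$ and

$$\min_{1\le l\le s}r_l\le C\sqrt{\frac{f^*-d(\lambda^0)}{mks}}.$$

This proves 3), and also $v_s\to0$.

*Limits.* By (3.3),

$$|f(x^s)-d(\lambda^s)|\le d_s.\tag{4.4}$$

Hence $f(x^s)-f^*\le d_s$, and so $F(x^s)\le r_s\to0$. By (2.2) the sequence $\{x^s\}$ is bounded, which completes 2). Its limit points are zeros of $F$, so they lie in $X^*$. Therefore $\rho(x^s,X^*)\to0$ and $f(x^s)\to f^*$, and (4.4) gives $d(\lambda^s)\to f^*$.

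Finally, $d$ is upper semicontinuous, being an infimum of affine functions. Every limit point $\bar\lambda$ of the bounded sequence $\{\lambda^s\}$ thus has $d(\bar\lambda)\ge f^*$, and lies in $L^*$ by (2.1). This proves 4). ∎

**Remark 4.1.** The dual increase is strict until a solution is reached. Indeed, if $d(\lambda^{s+1})=d(\lambda^s)$, then $r_{s+1}=0$ by (4.1) and (4.2). So $x^{s+1}$ is feasible and $f(x^{s+1})=d(\lambda^{s+1})$.

**Remark 4.2.** Formulas (3.4) and (3.5) also contain the interior quadratic prox interpretation of [8, Theorem 3.1]. They show that $\lambda^{s+1}$ maximizes

$$d(u)-\frac1{2k}\sum_i\frac{(u_i-\lambda_i^s)^2}{|\psi''(\xi_i)|}$$

over $\mathbb R^q_+$. The weights $|\psi''(\xi_i)|^{-1}$ need not stay bounded, because $\Delta_i\to0$ while $c_i$ may stay away from zero. Lemma 3.2 c) avoids this difficulty by estimating $\lambda_i^+|c_i|$ instead of $|c_i|$.

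## 5 Rate of Convergence

Write $e_s=f^*-d(\lambda^s)$ and $\rho_s=\rho(\lambda^s,L^*)$. The next lemma compares an NR step with a quadratic prox step in a fixed metric.

**Lemma 5.1.** *Under assumption A, for all $s\ge0$ and $u\in\mathbb R^q_+$,*

$$d(\lambda^{s+1})\ge d(u)-Kk^{-1}\|u-\lambda^s\|^2.\tag{5.1}$$

**Proof.** By (3.4), it suffices to show that $kc_i(\lambda_i^+-u_i)\le K(\lambda_i-u_i)^2$ for each $i$. We may assume that the left side is positive. Then $\lambda_i-\lambda_i^+$ and $\lambda_i^+-u_i$ both have the sign of $c_i$, so $\lambda_i^+$ lies between $\lambda_i$ and $u_i$. It follows that

$$|\Delta_i|\le|\lambda_i-u_i|,\qquad\frac{\max\{\lambda_i,\lambda_i^+\}}{\lambda_i^+}\,|\lambda_i^+-u_i|\le|\lambda_i-u_i|.$$

The second inequality is clear if $\lambda_i^+>\lambda_i$. Otherwise its left side equals $\lambda_i-u_i\lambda_i/\lambda_i^+$, which is at most $\lambda_i-u_i$. Now multiply Lemma 3.2 c) by $|\lambda_i^+-u_i|/\lambda_i^+$ and apply these two inequalities. ∎

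We pass from (5.1) to a rate by testing it on a segment that ends at a solution. This device is due to Nesterov [6]; see also Mairal [5]. The use of averages to obtain a little-$o$ bound follows Güler [3], as does the corresponding step in [8].

**Theorem 5.2.** *Let A and B hold, and let $\psi\in\Psi$. For each fixed $k>0$, the quantities $e_s$, $\bar v_s$ and $\bar d_s$ are $o(s^{-1})$. If $d(\lambda^0)>-\infty$, they are also at most $C_1(ks)^{-1}$ for all $s\ge2$, with $C_1$ independent of $k$ and $s$.*

**Proof.** As before, we may assume $d(\lambda^0)>-\infty$. Let $\lambda^*$ be a point of $L^*$ nearest to $\lambda^l$, and let $\theta\in[0,1]$. Apply (5.1) at step $l$ with $u=(1-\theta)\lambda^l+\theta\lambda^*$. By concavity of $d$,

$$e_{l+1}\le(1-\theta)e_l+Kk^{-1}\theta^2\rho_l^2.\tag{5.2}$$

Choose $\theta=2/(l+2)$ and multiply by $(l+1)(l+2)$. This gives

$$(l+1)(l+2)\,e_{l+1}\le l(l+1)\,e_l+4Kk^{-1}\rho_l^2.$$

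Summing over $l<s$, we obtain

$$e_s\le\frac{4K}{k(s+1)}\cdot\frac1s\sum_{l=0}^{s-1}\rho_l^2\qquad(s\ge1).\tag{5.3}$$

By (2.1), both $\lambda^l$ and $\lambda^*$ have norm at most $R$, so $\rho_l\le2R$. By Theorem 4.1, $\rho_l\to0$. The average in (5.3) is therefore at most $4R^2$ and tends to zero. This proves both claims for $e_s$.

For $s\ge2$, apply (4.3) with $j=\lfloor s/2\rfloor$. At least $s/2$ indices satisfy $j<l\le s$, so

$$\min_{1\le l\le s}r_l^2\le\frac{2C^2}{mks}\,e_{\lfloor s/2\rfloor}.$$

The claims for $\bar v_s$ and $\bar d_s$ now follow from those for $e_s$. ∎

**Remark 5.1.** Even when $d(\lambda^0)=-\infty$, (5.1) gives $d(\lambda^1)\ge f^*-Kk^{-1}\rho_0^2$. After the restart from $\lambda^1$, the constants in Theorems 4.1 and 5.2 can therefore be chosen uniformly over $k\ge k_0$, for any $k_0>0$.

## 6 The NR Method for Linear Programming

Let $f(x)=(p,x)$ and $c(x)=Gx-b$. For $\lambda\in\mathbb R^q_+$ we have $d(\lambda)=(b,\lambda)$ if $G^T\lambda=p$, and $d(\lambda)=-\infty$ otherwise.

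We use Hoffman's error bound [4]: if $Y=\{y:By\le h\}$ is nonempty, there is $H>0$ such that $\rho(y,Y)\le H\|(By-h)_+\|$ for all $y$. Earlier quadratic rates for LP appear in [1, 8, 12, 13], and our use of the error bound is the same as in [8].

**Theorem 6.1.** *Let the linear program satisfy A and B, and let $\psi\in\Psi$. Then $e_s\to0$, and there is $C_2$, independent of $k$ and $s$, such that*

$$e_{s+1}\le C_2k^{-1}e_s^2\qquad(s\ge1).$$

**Proof.** Theorem 4.1 gives $e_s\to0$. It also shows that

$$L^*=\{\lambda:\lambda\ge0,\ G^T\lambda=p,\ (b,\lambda)\ge f^*\}$$

is nonempty. For $s\ge1$, (3.3) shows that $d(\lambda^s)$ is finite. So $\lambda^s$ can violate only the last of these conditions, and it does so by the amount $e_s$. Hoffman's bound gives $\rho_s\le He_s$. Taking for $u$ in (5.1) a point of $L^*$ nearest to $\lambda^s$, we get

$$e_{s+1}\le Kk^{-1}\rho_s^2\le KH^2k^{-1}e_s^2.\qquad∎$$

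**Remark 6.1.** Theorem 6.1 covers the truncated logarithmic transformation. Its kernel is infinite at zero, so it is excluded from [8, Theorem 6.1].

## 7 Concluding Remarks

Once the method is known to be well defined, the analysis uses the transformation only through Lemma 3.2. Part a) gives the dual ascent, part b) gives asymptotic feasibility, and part c) gives complementarity and the rates of Sections 5 and 6.

We have not treated inexact primal minimization, the local second order results of [8], or transformations that fail 3° or 4°, such as the untruncated exponential. Like Theorem 4.1 of [8], our theorem gives convergence to the sets $X^*$ and $L^*$. It does not assert convergence to a single point when these sets are not singletons.

## References

1. A. Auslender, M. Teboulle and S. Ben-Tiba. "Interior proximal and multiplier methods based on second order homogeneous kernels." Math. Oper. Res., vol. 24, pp. 645–668, 1999.

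2. A. Ben-Tal and M. Zibulevsky. "Penalty/barrier multiplier methods for convex programming problems." SIAM J. Optim., vol. 7, pp. 347–366, 1997.

3. O. Güler. "On the convergence of the proximal point algorithm for convex minimization." SIAM J. Control Optim., vol. 29, pp. 403–419, 1991.

4. A. J. Hoffman. "On approximate solutions of systems of linear inequalities." J. Res. Nat. Bur. Standards, vol. 49, pp. 263–265, 1952.

5. J. Mairal. "Incremental majorization-minimization optimization with application to large-scale machine learning." SIAM J. Optim., vol. 25, pp. 829–855, 2015.

6. Yu. Nesterov. "Gradient methods for minimizing composite functions." Math. Programming, vol. 140, pp. 125–161, 2013.

7. R. Polyak. "Nonlinear rescaling vs. smoothing technique in convex optimization." Math. Programming, vol. 92, pp. 197–235, 2002.

8. R. Polyak. "Nonlinear rescaling as interior quadratic prox method in convex optimization." Comput. Optim. Appl., vol. 35, pp. 347–373, 2006.

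9. R. Polyak. "The Legendre transform in modern optimization." arXiv:1605.07897, 2016.

10. R. T. Rockafellar. "Augmented Lagrangians and applications of the proximal point algorithm in convex programming." Math. Oper. Res., vol. 1, pp. 97–116, 1976.

11. P. J. S. Silva, J. Eckstein and C. Humes Jr. "Rescaling and stepsize selection in proximal methods using separable generalized distances." SIAM J. Optim., vol. 12, pp. 238–261, 2001.

12. P. J. S. Silva and C. Humes Jr. "Rescaled proximal methods for linearly constrained convex problems." RAIRO Oper. Res., vol. 41, pp. 367–380, 2007.

13. P. Tseng and D. Bertsekas. "On the convergence of the exponential multiplier method for convex programming." Math. Programming, vol. 60, pp. 1–19, 1993.
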